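\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}[1]{X^{n}_{#1}}
\newcommand{\Y}[1]{Y^{n}_{#1}}
\newcommand{\uD}{\overline{\mathcal{D}}}
\newcommand{\lD}{\underline{\mathcal{D}}}
\newcommand{\Sn}{\mathbb{S}_{n,\kappa}}

\title[Dimension of the noise and root-$n$ estimation]{Dimension of the noise and root-$n$ estimation for a scalar ergodic diffusion plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an identifiable parametric model of scalar ergodic diffusions with smooth, uniformly elliptic coefficients, observed with i.i.d.\ noise whose law is fixed, symmetric and has all moments.
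For a class of sampling steps including $h_n=n^{-\delta}$, $2/3<\delta<1$, we prove that the diffusion parameter can be estimated at the noise-free rate $\sqrt n$ if and only if the upper MMSE dimension of the noise law is less than one.
A single estimator, which does not use the noise law, then attains this rate in every $L^p$.
For self-similar noise the criterion is that the Hausdorff dimension of the law be less than one.
\end{abstract}

\maketitle

\section{Introduction}

Let $\{X_t\}_{t\ge0}$ be a one-dimensional ergodic diffusion solving
\begin{align*}
\dd X_t=b(X_t,\beta)\,\dd t+a(X_t,\alpha)\,\dd w_t,\qquad X_0=x_0 .
\end{align*}
Here $w$ is a Wiener process independent of $x_0$, and the functions $a$ and $b$ are known. The parameter $\theta=(\alpha,\beta)$ ranges over a product of bounded open convex sets $\Theta_1\subset\R^{m_1}$ and $\Theta_2\subset\R^{m_2}$, and its true value is $\theta^\star=(\alpha^\star,\beta^\star)$.

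The data are
\begin{align*}
Y_{ih_n}=X_{ih_n}+e_i,\qquad i=0,\ldots,n,
\end{align*}
where $h_n\to0$ and $T_n=nh_n\to\infty$. The errors $e_i$ are i.i.d., independent of $(x_0,w)$, and their law $F$ does not change with $n$. Our question is how the best rate for $\alpha$ depends on $F$.

\citet{NUa,NUb} estimate $\theta$ from local means of $h_n^{-1/\tau}$ consecutive observations, with $\tau\in(1,2]$. The best choice is $\tau=2$. With $k_n=nh_n^{1/2}$, it gives estimators for which
\begin{align*}
\left(\sqrt{k_n}\,(\hat\alpha_n-\alpha^\star),\ \sqrt{T_n}\,(\hat\beta_n-\beta^\star)\right)
\end{align*}
converges to a Gaussian vector, together with all moments. The result covers every symmetric $F$ with finite moments, and the rate is the same for all of them. For $\alpha$ it is slower by the factor $h_n^{1/4}$ than the rate $\sqrt n$ available without noise.

Estimation without noise is treated by \citet{Yoshida}, \citet{BS} and \citet{Kessler}, and \citet{Gobet} shows that $\sqrt n$ is then optimal. Adding independent noise cannot improve on this. For Gaussian noise on a fixed interval, \citet{GJ} identify the optimal rate $n^{1/4}$, which corresponds to $\sqrt{k_n}$; see also \citet{Ogihara}. The work closest to ours is \citet{BJR}, where the law of the noise changes the rate: one-sided errors such as exponential ones permit $n^{1/3}$ on a fixed interval. That model is studied further by \citet{BGJ}. The rate $\sqrt n$ is known to return when the noise shrinks quickly with $n$ \citep{GJ}, or when it is a parametric function of observed covariates \citep{CP}. We know of no earlier result giving $\sqrt n$ under a fixed atomless noise law.

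The aim of this paper is to find all the laws $F$ in the above class for which $\sqrt{k_n}$ can be improved all the way to $\sqrt n$. The answer involves a notion of dimension due to \citet{WV}. Let $e\sim F$ and $\xi\sim N(0,1)$ be independent. The upper MMSE (minimum mean square error) dimension of $F$ is
\begin{align*}
\uD(F)=\limsup_{t\downarrow0}\ \frac1t\,\E\left[\mathrm{Var}\left(e\,\middle|\,e+\sqrt t\,\xi\right)\right]\in[0,1].
\end{align*}
Under the assumptions of Section 2, and when $\inf_nh_{n+1}/h_n>0$, we prove that a $\sqrt n$-consistent estimator of $\alpha$ exists if and only if $\uD(F)<1$. Our estimator does not use $F$, while the impossibility statement covers estimators that know both $F$ and $\beta$.

The criterion holds if $F$ has an atom, fails if $F$ has a density, and fails for some singular laws too. For self-similar $F$ it reduces to $\dim F<1$. Consider for instance the noise $\sum_{m\ge0}\pm\lambda^m$ with independent fair signs. For $\lambda\in(1/2,1)$ its law has no atoms and its support is an interval. The rate $\sqrt n$ is attained for $\lambda=(\sqrt5-1)/2=0.6180\ldots$, and no estimator attains it for $\lambda=0.618$.

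The estimator is built as follows. Convolution with $F$ commutes with the heat semigroup. Hence any test function chosen from the past, evaluated at two consecutive observations, gives an almost unbiased estimating equation in which $F$ does not appear. This is a martingale estimating function in the sense of \citet{BS}, and it removes the noise by comparing two lags, as \citet{ZMA} do for quadratic functions. The equation is informative if the test function matches the fine structure of $F$ at a scale comparable to $\sqrt{h_n}$, shifted to the current position of $X$. Neither the structure nor the position is known. We let the method of exponential weights \citep{HW,CL} choose the test function. Its regret bound is then a lower bound for the slope of the equation, so that no filter stability is required. One Newton step from the estimator of \citet{NUb} finishes the construction, in the manner of the multi-step estimators of \citet{KU}.

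\section{Notation and assumption}

The following notation is used throughout.
\begin{itemize}
\item $A=a^2$, $\bar a=\sup_{x,\alpha}a(x,\alpha)$, and $v^{\otimes2}=vv^T$ for a vector $v$.
\item $h=h_n$, $\X{i}=X_{ih}$, $\Y{i}=Y_{ih}$ and $k_n=nh^{1/2}$.
\item $\mathcal H_i=\sigma(x_0;\,w_t,\,t\le ih;\,e_m,\,m<i)$ and $\mathcal H_i^+=\mathcal H_i\vee\sigma(e_i)$.
\item $\|\cdot\|_p$ is the norm of $L^p(P_{\theta^\star})$, while $\|\cdot\|_{L^1}$ refers to Lebesgue measure.
\item A random quantity is $O(c_n)$ if, for every $p\ge1$, its $\|\cdot\|_p$-norm is at most $C(p)c_n$ for all large $n$. The bound is uniform in the indices $i,j,m,\kappa$ used below, and may depend on $\theta^\star$ and $F$.
\item An estimator $\alpha_n^*$ is $\sqrt n$-consistent, for a given $F$, if $\sqrt n(\alpha_n^*-\alpha^\star)$ is tight under every $\theta^\star$.
\item $\varphi_t$ is the density of $N(0,t)$, $\varphi=\varphi_1$, and $c_m=\sup_y\sum_{l\in\Z}|\varphi^{(m)}(y-l)|<\infty$.
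\item $f_t=F*\varphi_t$, and
\begin{align*}
\iota(t)=t\int\frac{f_t'(y)^2}{f_t(y)}\,\dd y,\qquad \eta(t)=t\,\|f_t''\|_{L^1}.
\end{align*}
\end{itemize}

\begin{remark}\label{RemDim}
The variable $S=\E[\xi\mid e+\sqrt t\xi]$ equals $-\sqrt t\,(f_t'/f_t)(e+\sqrt t\xi)$. Therefore $\iota(t)=\E[S^2]$ and $1-\iota(t)=t^{-1}\E[\mathrm{Var}(e\mid e+\sqrt t\xi)]$. The upper and lower MMSE dimensions are thus
\begin{align*}
\uD(F)=1-\liminf_{t\downarrow0}\iota(t),\qquad \lD(F)=1-\limsup_{t\downarrow0}\iota(t).
\end{align*}
For a law with finite variance whose entropy dimension $d(F)$ exists, \citet{WV} prove
\begin{align}\label{sandwich}
\lD(F)\le d(F)\le\uD(F).
\end{align}
The Fisher information of $f_t$ also appears in the work of \citet{GLPV} on location estimation.
\end{remark}

The diffusion is subject to three conditions.
\begin{itemize}
\item[{[A1]}] $a$ and $b$ are infinitely differentiable and $\inf_{x,\alpha}a(x,\alpha)>0$. The function $a$, each of its derivatives, and $\partial_xb$ are bounded. The function $b$ and each of its derivatives have polynomial growth in $x$, uniformly in $\beta$.
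\item[{[A2]}] For some $C>0$, $xb(x,\beta)\le C-x^2/C$ for all $x$ and $\beta$. The law of $x_0$ does not depend on $\theta$ and has all moments.
\end{itemize}

\begin{remark}\label{RemErg}
By [A1], [A2] and It\^o's formula, $\sup_\theta\sup_t\E_\theta[|X_t|^p]<\infty$ for all $p$. There is a unique invariant law $\nu=\nu_{\theta^\star}$. The Poisson equation with a centred right-hand side of polynomial growth has a solution which, with its derivative, has polynomial growth \citep{PV}. It\^o's formula and the Burkholder--Davis--Gundy (BDG) inequality then give, for bounded smooth $u$,
\begin{align*}
\frac1{T_n}\int_0^{T_n}u(X_t)\,\dd t-\nu(u)=O(T_n^{-1/2}).
\end{align*}
\end{remark}

\begin{itemize}
\item[{[A3]}] For each $\theta^\star$ there is $\chi>0$ such that, for all $\alpha$ and $\beta$,
\begin{align*}
\nu\left(|A(\cdot,\alpha)-A(\cdot,\alpha^\star)|^2\right)&\ge\chi|\alpha-\alpha^\star|^2,\\
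\nu\left(|b(\cdot,\beta)-b(\cdot,\beta^\star)|^2\right)&\ge\chi|\beta-\beta^\star|^2 .
\end{align*}
\end{itemize}
The last two conditions concern the noise and the sampling scheme.
\begin{itemize}
\item[{[A4]}] $F$ is symmetric about zero, has positive variance, and has all moments.
\item[{[A5]}] $nh_n^{3/2}\to0$, and for some $\epsilon_0>0$ we have $nh_n\ge n^{\epsilon_0}$ for all large $n$.
\end{itemize}
For example, [A5] holds for $h_n=n^{-\delta}$ with $2/3<\delta<1$.

\begin{remark}\label{RemInit}
Conditions [A1]--[A5] imply those of \citet{NUb} with $\tau=2$. In particular $nh_n^{3/2}\to0$ is their balance condition, and [A3] is equivalent to their identifiability conditions because $A$ is bounded above and below. Let $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)\in\overline\Theta_1\times\overline\Theta_2$ be their adaptive maximum-likelihood-type estimator, which does not use $F$. The convergence of moments in their main theorem gives
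\begin{align}\label{init}
\hat\alpha_n-\alpha^\star=O(k_n^{-1/2}),\qquad \hat\beta_n-\beta^\star=O(T_n^{-1/2}).
\end{align}
We use nothing else about $\hat\theta_n$.
\end{remark}

\section{Root-$n$ estimation}

We begin with the construction of the estimator. Put
\begin{align*}
p_n=\lceil h^{-1/2}\rceil,\quad M_n=\lceil h^{-2/3}\rceil,\quad \ell_n=\lceil h^{-3/4}\rceil,\quad J_n=\lfloor (n-1)/\ell_n\rfloor-1 .
\end{align*}
The observations are divided into the blocks $I_j=\{j\ell_n,\ldots,(j+1)\ell_n-1\}$, $j=1,\ldots,J_n$. The symbol $\sum_i$ denotes summation over their union, which has $N_n=J_n\ell_n\sim n$ elements.

Fix an integer $\kappa\ge1$, to be selected from the data later, and set $r=\kappa^2\sqrt h$ and $Q=\lceil\ell_n/\kappa^2\rceil$. A candidate is a pair $(s,z)$ with
\begin{align*}
s=(s_l)_{|l|\le M_n}\in\{-1,1\}^{2M_n+1},\qquad z=(z_0,\ldots,z_{Q-1})\in\Z^Q .
\end{align*}
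The signs $s$ are a guess at the shape of $F$ at scale $r$, and $z$ is a guess at the motion of $X$ during a block. With $z_{-1}=0$, define a probability on the candidates by
\begin{align*}
\pi(s,z)=2^{-(2M_n+1)}\prod_{m=0}^{Q-1}\frac13\,2^{-|z_m-z_{m-1}|}.
\end{align*}
For $i\in I_j$ let $m(i)=\lfloor(i-j\ell_n)/\kappa^2\rfloor$. The test function and the gain of a candidate are
\begin{align*}
\psi_i^{s,z}(y)=\sum_{|l|\le M_n}s_l\,\varphi\left(\frac yr-\frac{z_{m(i)}}\kappa-l\right),\qquad g_i^{s,z}=r^2(\psi_i^{s,z})''(\Y{i}).
\end{align*}
Let $\pi_i$ be the probability on the candidates with
\begin{align*}
\pi_i(s,z)\propto\pi(s,z)\exp\Bigg(\frac1\kappa\sum_{i'\in I_j,\ i'<i}g_{i'}^{s,z}\Bigg),
\end{align*}
and set $\psi_i=\sum_{s,z}\pi_i(s,z)\psi_i^{s,z}$ and $g_i=r^2\psi_i''(\Y{i})$. The function $\psi_i$ is $\mathcal H_i$-measurable, and
\begin{align}\label{psibound}
\sup_y|\psi_i^{(m)}(y)|\le c_mr^{-m}\le c_mh^{-m/2},\qquad m\ge0 .
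\end{align}

Next we define the estimating function. Using the Milstein increment, put
\begin{align*}
Z(x,\theta,\xi)&=\sqrt h\,a(x,\alpha)\xi+hb(x,\beta)+\frac h2(a\partial_xa)(x,\alpha)(\xi^2-1),\\
\Phi_i(x,\theta)&=\int\psi_i\left(\Y{i}+Z(x,\theta,\xi)\right)\varphi(\xi)\,\dd\xi .
\end{align*}
We would like to evaluate $\Phi_i$ at the unobserved state $\X{i}$. As a substitute, let $\bar Y_i=p_n^{-1}\sum_{m=1}^{p_n}\Y{i-m}$ and, for a function $u$,
\begin{align*}
\mathcal U_iu=u(\bar Y_i)+u'(\bar Y_i)(\Y{i+1}-\bar Y_i)+\frac12u''(\bar Y_i)(\Y{i+1}-\bar Y_i)(\Y{i+2}-\bar Y_i).
\end{align*}
The estimating function is
\begin{align*}
\Sn(\theta)=\frac1{N_n}\sum_i\partial_\alpha A(\bar Y_i,\alpha)\Psi_i(\theta),\qquad
\Psi_i(\theta)=\mathcal U_i\Phi_i(\cdot,\theta)-\psi_i(\Y{i+1}).
\end{align*}

Finally, let $\sigma_{n,\kappa}$ be the smallest singular value of $\partial_\alpha\Sn(\hat\theta_n)$. Let $\sigma_n^*=\max_{1\le\kappa\le n}\sigma_{n,\kappa}/\kappa^2$, and let $\hat\kappa$ be the smallest maximiser. Our estimator is
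\begin{align*}
\check\alpha_n=\begin{cases}
\hat\alpha_n-\left(\partial_\alpha\mathbb S_{n,\hat\kappa}(\hat\theta_n)\right)^{-1}\mathbb S_{n,\hat\kappa}(\hat\theta_n)&\text{if }\sigma_n^*\ge h^{1/4},\\
\hat\alpha_n&\text{otherwise.}
\end{cases}
\end{align*}
No part of this definition involves $F$.

\begin{theorem}\label{mainthm}
Assume [A1]--[A5].
\begin{enumerate}
\item For every $\theta^\star$, $\check\alpha_n-\alpha^\star=O(k_n^{-1/2})$. If $\uD(F)<1$, then for every $\theta^\star$ and $p>0$,
\begin{align}\label{rootn}
\limsup_{n\to\infty}\E_{\theta^\star}\left[\left|\sqrt n\,(\check\alpha_n-\alpha^\star)\right|^p\right]<\infty .
\end{align}
\item Suppose that $\iota(h_n)\to0$ along an infinite set $\mathcal N$ of integers. Fix $\beta\in\Theta_2$, and let $\alpha_n^*$ be any estimators, possibly depending on $F$ and $\beta$. Then for every $L>0$,
\begin{align*}
\int_{\Theta_1}P_{(\alpha,\beta)}\left[\sqrt n\,|\alpha_n^*-\alpha|\le L\right]\dd\alpha\to0\quad\text{along }\mathcal N .
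\end{align*}
In particular, $\{\sqrt n(\alpha_n^*-\alpha)\}_{n\in\mathcal N}$ is tight only for a Lebesgue null set of $\alpha$.
\item Suppose that $\inf_nh_{n+1}/h_n>0$. A $\sqrt n$-consistent estimator of $\alpha$ exists if and only if $\uD(F)<1$. An estimator that is $\sqrt n$-consistent along some subsequence exists if and only if $\lD(F)<1$.
\end{enumerate}
\end{theorem}

A law $F$ is self-similar if $F=\sum_u\varpi_uF\circ S_u^{-1}$ for finitely many maps $S_u(x)=\lambda_ux+d_u$ with $0<|\lambda_u|<1$ and positive weights $\varpi_u$ summing to one. Overlaps are allowed. Such a law is exact dimensional \citep{FH}, so its entropy dimension exists and equals its Hausdorff dimension $\dim F$.

\begin{corollary}\label{cor}
Assume [A1]--[A5].
\begin{enumerate}
\item[(a)] If $F$ has an atom, or is self-similar with $\dim F<1$, then \eqref{rootn} holds.
\item[(b)] If $F$ has a density, or is self-similar with $\dim F=1$, then no estimator is $\sqrt n$-consistent, even along a subsequence. The same is true for some purely singular $F$.
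\item[(c)] If $F$ is not absolutely continuous and $h_n=n^{-\delta}$ with $2/3<\delta<1$, then $\check\alpha_n-\alpha^\star=O(n^{-1/2}(\log n)^{14})$ along a subsequence.
\end{enumerate}
\end{corollary}

\begin{example}
The Bernoulli convolution $F_\lambda$ is the law of $\sum_{m\ge0}\pm\lambda^m$ with independent fair signs and $0<\lambda<1$. It is self-similar and satisfies [A4]. Its dimension is $\log2/\log(1/\lambda)<1$ when $\lambda<1/2$. The dimension is also below one when $1/\lambda\in(1,2)$ is a Pisot number, such as the golden ratio \citep{Garsia}. In these cases \eqref{rootn} holds. The dimension equals one when $\lambda\in(1/2,1)$ is rational \citep{Hochman} or transcendental \citep{Varju}, and then the rate $\sqrt n$ is unattainable.
\end{example}

\begin{remark}
Theorem \ref{mainthm} is a statement about rates. We do not obtain a limit law for $\check\alpha_n$, nor the exact optimal rate when $\uD(F)=1$. The definition of $\psi_i$ sums over exponentially many sign patterns, and we make no claim of computational efficiency.
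\end{remark}

\subsection{Evaluation for the smoothed noise law}

The first lemma compares $\iota$ with $L^1$-norms of derivatives of $f_t$.

\begin{lemma}\label{Norms}
For all $t>0$,
\begin{align*}
\tfrac13\,\iota(t)^3\le t\|f_t'\|_{L^1}^2\le\min\{\iota(t),\,4\eta(t)\}.
\end{align*}
\end{lemma}

\begin{proof}
With $S$ as in Remark \ref{RemDim}, we have $\E|S|=\sqrt t\|f_t'\|_{L^1}$ and $\E[S^4]\le\E[\xi^4]=3$. H\"older's inequality gives
\begin{align*}
(\E|S|)^2\le\E[S^2]\le(\E|S|)^{2/3}(\E[S^4])^{1/3},
\end{align*}
which proves the two bounds involving $\iota$. Taylor's formula gives $u\|f_t'\|_{L^1}\le2+u^2\|f_t''\|_{L^1}/2$ for every $u>0$. Optimising over $u$ yields $\|f_t'\|_{L^1}^2\le4\|f_t''\|_{L^1}$.
\end{proof}

When $\iota(t)$ is small, the noise erases every feature of size $\sqrt t$. The proof of this is the division argument from Wiener's Tauberian theorem.

\begin{lemma}\label{Flat}
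Let $t_n>0$ satisfy $\iota(t_n)\to0$, and let $F_n$ be the law of $e/\sqrt{t_n}$.
\begin{enumerate}
\item[(a)] If $l\ge1$, $u\in L^1(\R^l)$ and $\int u=0$, then $\|u*F_n^{\otimes l}\|_{L^1}\to0$.
\item[(b)] $\iota(ct_n)\to0$ uniformly for $c$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be the standard Gaussian density on $\R^l$. By Lemma \ref{Norms}, for $m=1,\ldots,l$,
\begin{align*}
\|\partial_m\phi*F_n^{\otimes l}\|_{L^1}=\|\varphi'*F_n\|_{L^1}=\sqrt{t_n}\,\|f_{t_n}'\|_{L^1}\to0 .
\end{align*}
Suppose first that the Fourier transform $\hat u$ belongs to $C_c^\infty$. Since $\hat u(0)=0$, we can write $\hat u(y)=\sum_my_mw_m(y)$ with $w_m\in C_c^\infty$. Dividing by $\hat\phi$, which has no zeros, gives $u=\sum_mv_m*\partial_m\phi$ with Schwartz functions $v_m$. So (a) holds for such $u$. These functions are dense among the integrable functions with integral zero, and convolution with a probability is a contraction of $L^1$. Hence (a) holds in general, and uniformly on $L^1$-compact sets of $u$.

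For (b), apply this to the functions $u=\sqrt c\,\varphi_c'$. They satisfy $\|u*F_n\|_{L^1}=\sqrt{ct_n}\|f_{ct_n}'\|_{L^1}$, and Lemma \ref{Norms} completes the proof.
\end{proof}

\subsection{Evaluation for the estimating functions}

We first show that on each block the test functions earn an average gain of nearly $\eta(r^2)$.

\begin{lemma}\label{Gain}
There is a constant $K_0$, depending only on $\bar a$, such that for $\kappa^2\le\ell_n$ and $1\le j\le J_n$,
\begin{align*}
\frac1{\ell_n}\sum_{i\in I_j}g_i\ge\eta(\kappa^4h)-\frac{K_0}\kappa-\rho_j,\qquad 0\le\rho_j=O(\kappa^2h^{1/12}).
\end{align*}
\end{lemma}

\begin{proof}
We start from the usual regret bound for exponential weights. Since $|g_i^{s,z}|\le c_2$ and $g_i$ is the $\pi_i$-mean of $g_i^{s,z}$, Hoeffding's lemma gives
\begin{align*}
\log\sum_{s,z}\pi_i(s,z)\exp(g_i^{s,z}/\kappa)\le\frac{g_i}\kappa+\frac{c_2^2}{2\kappa^2}.
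\end{align*}
Summed over $i\in I_j$, the left-hand sides telescope to $\log\sum_{s,z}\pi(s,z)\exp(\kappa^{-1}\sum_{i\in I_j}g_i^{s,z})$. Hence, for every outcome and every candidate,
\begin{align}\label{regret}
\frac1{\ell_n}\sum_{i\in I_j}g_i\ge\frac1{\ell_n}\sum_{i\in I_j}g_i^{s,z}-\frac\kappa{\ell_n}\log\frac1{\pi(s,z)}-\frac{c_2^2}{2\kappa}.
\end{align}
We may therefore choose a candidate that depends on $F$ and on the whole path of $X$.

Put $G(v)=\E[\varphi''(e/r-v)]=r^3f_{r^2}''(rv)$. Then $\int|G|=\eta(r^2)$, so there is $v_0$ with $\sum_{l\in\Z}|G(v_0+l)|\ge\eta(r^2)$. Let $i_m=j\ell_n+m\kappa^2$, and take $v\in v_0+\Z$ with $\X{i_0}/r+v\in[0,1)$. Choose $s_l$ and $z_m$ by
\begin{align*}
s_lG(v+l)=|G(v+l)|,\qquad z_m=\left\lfloor\kappa\left(\X{i_m}/r+v\right)\right\rfloor .
\end{align*}
To measure the motion of $X$, set
\begin{align*}
W_m=\frac1{\kappa\sqrt h}\max_{i_m\le i\le i_{m+1}}|\X{i}-\X{i_m}|,\qquad \overline W=\frac1Q\sum_{m=0}^{Q-1}W_m .
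\end{align*}
The drift contributes $O(\kappa\sqrt h)$ to $W_m$. The contribution of the stochastic integral is $O(1)$ by the BDG inequality, and its conditional mean given $\mathcal H_{i_m}$ is at most $2\bar a$ by Doob's inequality. Since $\ell_n/\kappa^2\le Q\le2\ell_n/\kappa^2$, Burkholder's inequality gives
\begin{align}\label{Wbar}
\overline W\le2\bar a+O(Q^{-1/2}+\kappa\sqrt h)=2\bar a+O(\kappa h^{3/8}).
\end{align}

We have $0\le z_0<\kappa$ and $|z_m-z_{m-1}|\le1+W_{m-1}$ for $m\ge1$. Thus
\begin{align}\label{prior}
\frac\kappa{\ell_n}\log\frac1{\pi(s,z)}
\le\frac\kappa{\ell_n}\left\{2M_n+1+\kappa+Q(2+\overline W)\right\}
\le\frac{4+2\overline W}\kappa+C\kappa^2h^{1/12}.
\end{align}

It remains to bound the gain of this candidate. The number $\Y{i}/r-z_{m(i)}/\kappa$ differs from $e_i/r-v$ by at most $(1+W_{m(i)})/\kappa$. Hence
\begin{align}\label{approxgain}
\frac1{\ell_n}\sum_{i\in I_j}g_i^{s,z}\ge\frac1{\ell_n}\sum_{i\in I_j}\sum_{|l|\le M_n}s_l\,\varphi''\left(\frac{e_i}r-v-l\right)-\frac{c_3(1+2\overline W)}\kappa .
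\end{align}
Given $X$, the inner sums are i.i.d., bounded by $c_2$, and have mean $\sum_{|l|\le M_n}|G(v+l)|$. Their average differs from this mean by $O(\ell_n^{-1/2})$. Moreover $\sum_l|l||\varphi''(y-l)|\le C(1+|y|)$, so
\begin{align*}
\sum_{|l|>M_n}|G(v+l)|\le\frac C{M_n}\left(2+\frac{\E|e|+|\X{i_0}|}r\right)=O(h^{1/6}).
\end{align*}
The first term on the right of \eqref{approxgain} is therefore at least $\eta(r^2)-O(h^{1/6})$. Inserting \eqref{Wbar}--\eqref{approxgain} in \eqref{regret} proves the lemma.
\end{proof}

The next lemma holds for every $F$ satisfying [A4], whatever its dimension.

\begin{lemma}\label{Score}
Uniformly in $\kappa\ge1$, the following hold.
\begin{enumerate}
\item[(a)] $R_{n,\kappa}:=\Sn(\hat\theta_n)-\partial_\alpha\Sn(\hat\theta_n)(\hat\alpha_n-\alpha^\star)=O(n^{-1/2})$.
\item[(b)] There are variables $\tilde g_i$ with $|\tilde g_i|\le c_2$ and $|\tilde g_i-g_i|\le c_3\bar a/\kappa^2$ such that
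\begin{align*}
\partial_\alpha\Sn(\hat\theta_n)=\frac1{2\kappa^4N_n}\sum_i\partial_\alpha A(\X{i},\alpha^\star)^{\otimes2}\,\tilde g_i+O(h^{1/4}).
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
We collect three facts. First, each derivative of $Z$ in $(x,\theta)$ is bounded by $C\sqrt h(1+|x|+|\xi|)^C$, and each derivative involving $\beta$ is bounded by $Ch(1+|x|)^C$. By \eqref{psibound} and the chain rule, $\Phi_i$ and each of its derivatives are bounded by $C(1+|x|)^C$, with an extra factor $\sqrt h$ if the derivative involves $\beta$. Consequently
\begin{align}\label{derivs}
\sup_\theta|\partial_\alpha^2\Sn|=O(1),\qquad
\sup_\theta\left(|\partial_\beta\Sn|+|\partial_\beta\partial_\alpha\Sn|\right)=O(\sqrt h).
\end{align}

Second, $e_{i+1}$ and $e_{i+2}$ are centred, and independent of each other and of $(X,\mathcal H_i^+)$. It\^o's formula therefore gives
\begin{align*}
\E[\Y{i+1}-\bar Y_i\mid\mathcal H_i^+]&=\X{i}-\bar Y_i+O(h),\\
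\E[(\Y{i+1}-\bar Y_i)(\Y{i+2}-\bar Y_i)\mid\mathcal H_i^+]&=(\X{i}-\bar Y_i)^2+O(h).
\end{align*}
Also $\X{i}-\bar Y_i=O(\sqrt{p_nh}+p_n^{-1/2})=O(h^{1/4})$. For $u=\Phi_i(\cdot,\theta^\star)$ and $u=\partial_\alpha\Phi_i(\cdot,\theta^\star)$, which are $\mathcal H_i^+$-measurable, Taylor's formula yields
\begin{align}\label{unbias}
\E[\mathcal U_iu\mid\mathcal H_i^+]=u(\X{i})+O(h^{3/4}).
\end{align}

Third, suppose that $V_i=O(1)$ is $\mathcal H_{i+3}$-measurable. Splitting the sum according to $i$ modulo $3$ and applying Burkholder's inequality, we get
\begin{align}\label{mart}
\frac1{N_n}\sum_i\left(V_i-\E[V_i\mid\mathcal H_i]\right)=O(n^{-1/2}),
\end{align}
and the same with $\mathcal H_i^+$ in place of $\mathcal H_i$.

We now prove (a). With $\xi_i=(w_{(i+1)h}-w_{ih})/\sqrt h$, the It\^o--Taylor expansion gives $\X{i+1}-\X{i}=Z(\X{i},\theta^\star,\xi_i)+O(h^{3/2})$. By \eqref{psibound},
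\begin{align*}
\E[\psi_i(\Y{i+1})\mid\mathcal H_i]=\iint\psi_i\left(\X{i}+Z(\X{i},\theta^\star,\xi)+y\right)\varphi(\xi)\,\dd\xi\,F(\dd y)+O(h).
\end{align*}
The double integral equals $\E[\Phi_i(\X{i},\theta^\star)\mid\mathcal H_i]$, because $e_i$ too has law $F$ and is independent of $\mathcal H_i$. This is where the unknown noise law cancels. Together with \eqref{unbias} and [A5], it gives
\begin{align}\label{centred}
\E[\Psi_i(\theta^\star)\mid\mathcal H_i]=O(h^{3/4})=O(n^{-1/2}).
\end{align}
Since $\bar Y_i$ is $\mathcal H_i$-measurable, \eqref{mart} shows that $\Sn(\theta^\star)=O(n^{-1/2})$. By Taylor's formula, \eqref{derivs} and \eqref{init},
\begin{align*}
R_{n,\kappa}=\Sn(\theta^\star)+O\left(k_n^{-1}+\sqrt h\,T_n^{-1/2}\right).
\end{align*}
Here $k_n^{-1}=n^{-1/2}T_n^{-1/2}$ and $\sqrt h\,T_n^{-1/2}=n^{-1/2}$, which proves (a).

For (b), \eqref{derivs} and \eqref{init} let us replace $\hat\theta_n$ by $\theta^\star$ at a cost $O(k_n^{-1/2})=O(h^{1/4})$. The term $N_n^{-1}\sum_i\partial_\alpha^2A(\bar Y_i,\alpha^\star)\Psi_i(\theta^\star)$ is $O(n^{-1/2})$ by \eqref{mart} and \eqref{centred}. Applying \eqref{unbias} and \eqref{mart} to the other term, we obtain
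\begin{align*}
\partial_\alpha\Sn(\hat\theta_n)=\frac1{N_n}\sum_i\partial_\alpha A(\X{i},\alpha^\star)\,\partial_\alpha\Phi_i(\X{i},\theta^\star)^T+O(h^{1/4}).
\end{align*}
Below, $a$, $A$ and their derivatives are evaluated at $(\X{i},\alpha^\star)$. By \eqref{psibound} and Gaussian integration by parts,
\begin{align*}
\partial_\alpha\Phi_i(\X{i},\theta^\star)
&=\sqrt h\,\partial_\alpha a\int\psi_i'(\Y{i}+\sqrt h\,a\xi)\,\xi\varphi(\xi)\,\dd\xi+O(\sqrt h)\\
&=\frac{\partial_\alpha A}{2\kappa^4}\,\tilde g_i+O(\sqrt h),
\end{align*}
where $\tilde g_i=r^2\int\psi_i''(\Y{i}+\sqrt h\,a\xi)\varphi(\xi)\,\dd\xi$. The bounds on $\tilde g_i$ follow from \eqref{psibound}.
\end{proof}

Set $K=K_0+c_3\bar a+1$. This constant depends neither on $\theta^\star$ nor on $F$.

\begin{proposition}\label{Upper}
We always have $\check\alpha_n-\alpha^\star=O(k_n^{-1/2})$. Suppose that, along an infinite set $\mathcal N$, positive integers $\kappa_n$ satisfy $\log\kappa_n=o(\log n)$ and
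\begin{align*}
\eta(\kappa_n^4h_n)\ge K/\kappa_n .
\end{align*}
Then $\check\alpha_n-\alpha^\star=O(\kappa_n^7\,n^{-1/2})$ along $\mathcal N$.
\end{proposition}

\begin{proof}
By Lemma \ref{Score}(a), $R_n^*:=\sum_{\kappa=1}^n|R_{n,\kappa}|/\kappa^2=O(n^{-1/2})$. On the event $\{\sigma_n^*\ge h^{1/4}\}$ we have $\check\alpha_n-\alpha^\star=-(\partial_\alpha\mathbb S_{n,\hat\kappa}(\hat\theta_n))^{-1}R_{n,\hat\kappa}$, and so
\begin{align}\label{onestep}
|\check\alpha_n-\alpha^\star|\le R_n^*/\sigma_n^* .
\end{align}
As $n^{-1/2}h^{-1/4}=k_n^{-1/2}$, the first claim follows from \eqref{onestep} and \eqref{init}.

Now take $\kappa=\kappa_n$ with $n\in\mathcal N$ large, so that $\kappa^2\le\ell_n$. Lemma \ref{Gain} and the choice of $K$ give $\ell_n^{-1}\sum_{i\in I_j}\tilde g_i\ge1/\kappa-\rho_j$. For $i\in I_j$ we have $\X{i}-\X{j\ell_n}=O(h^{1/8})$. Hence Lemma \ref{Score}(b) shows that, uniformly over unit vectors $u$,
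\begin{align*}
u^T\partial_\alpha\Sn(\hat\theta_n)u\ge\frac{u^T\Gamma_nu}{2\kappa^5}-O(h^{1/12}),\qquad
\Gamma_n=\frac1{J_n}\sum_{j=1}^{J_n}\partial_\alpha A(\X{j\ell_n},\alpha^\star)^{\otimes2}.
\end{align*}
By Remark \ref{RemErg}, $\Gamma_n=\Gamma+O(h^{1/8}+T_n^{-1/2})$ with $\Gamma=\nu(\partial_\alpha A(\cdot,\alpha^\star)^{\otimes2})$. Letting $\alpha\to\alpha^\star$ in [A3] gives $u^T\Gamma u\ge\chi$. Thus, by [A5],
\begin{align*}
\sigma_{n,\kappa}\ge\frac\chi{2\kappa^5}-O(n^{-\epsilon_1}),\qquad \epsilon_1=\min\{1/18,\ \epsilon_0/2\}.
\end{align*}
By Markov's inequality, the event $E_n=\{\sigma_n^*\ge\chi/(4\kappa^7)\}$ fails with probability smaller than any power of $1/n$. For large $n$ it is contained in $\{\sigma_n^*\ge h^{1/4}\}$, so \eqref{onestep} gives the required bound on $E_n$. On its complement we use the first claim and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Fisher information and proof for the main theorem}

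For the lower bound we fix $\beta$, and all constants are uniform in $\alpha$. Let $\mathfrak p_h(x,y)$ be the transition density of $X$ over time $h$, and let $\E_x$ denote expectation given $X_0=x$. The dependence on $\alpha$ is often suppressed. The next lemma is of a standard kind \citep[cf.][]{Gobet}. We derive it from the formula of \citet{DF}.

\begin{lemma}\label{Density}
For small $h$, the density $\mathfrak p_h$ is positive and continuously differentiable in $\alpha$. The score $\zeta=\partial_\alpha\log\mathfrak p_h$ satisfies $\E_x[\zeta(x,X_h)]=0$ and
\begin{align*}
\E_x\left[\left|\zeta(x,X_h)-\frac{\partial_\alpha a(x)}{a(x)}\left(\frac{(X_h-x)^2}{hA(x)}-1\right)\right|^2\right]\le Ch(1+|x|)^C .
\end{align*}
Moreover $\mathfrak p_h(x,y)/\varphi_{hA(x)}(y-x)\to1$ as $h\to0$, uniformly in $\alpha$ and for bounded $x$ and $(y-x)/\sqrt h$.
\end{lemma}

\begin{proof}
Let $H(x)=\int_0^x\dd u/a(u)$. The process $H(X)$ has unit diffusion coefficient and drift $\mu=(b/a-a'/2)\circ H^{-1}$, which has linear growth. By [A1], $|\mu'|\le C(1+|\mu|)$. Hence $V=(\mu^2+\mu')/2$ is bounded below, and its derivatives have polynomial growth. Girsanov's theorem and It\^o's formula give
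\begin{align*}
\mathfrak p_h(x,y)=\frac{\varphi_h(H(y)-H(x))}{a(y)}\,\exp\left(\int_x^y\left(\frac bA-\frac{a'}{2a}\right)(u)\,\dd u\right)\E\left[e^{-\int_0^hV(B_t)\,\dd t}\right].
\end{align*}
Here $B_t=(1-t/h)H(x)+(t/h)H(y)+B_t^0$, and $B^0$ is a standard Brownian bridge on $[0,h]$. The formula gives positivity, differentiability and the last assertion. For small $h$ and fixed $x$, it also bounds $\sup_\alpha|\partial_\alpha\mathfrak p_h(x,\cdot)|$ by an integrable function, so the score is centred.

The logarithmic derivative in $\alpha$ of the first factor is
\begin{align*}
\frac1h\int_x^y\frac{\dd u}{a(u)}\int_x^y\frac{\partial_\alpha a(u)}{A(u)}\,\dd u-\frac{\partial_\alpha a(y)}{a(y)}.
\end{align*}
It differs from the leading term in the statement by at most $C(|y-x|+|y-x|^3/h)$. The second factor contributes at most $C|y-x|(1+|x|+|y|)$. The bridge law weighted by $e^{-\int V}$ is the law of $H(X)$ given its endpoints. So the third factor contributes at most $Ch\,\E_x[(1+\sup_{t\le h}|X_t|)^C\mid X_h=y]$. Putting $y=X_h$ and taking second moments proves the inequality.
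\end{proof}

Put $\zeta_i=\zeta(\X{i-1},\X{i})$. The trace of the Fisher information of the data is
\begin{align*}
\mathcal I_n(\alpha)=\E_\alpha\Bigg[\bigg|\E_\alpha\bigg[\sum_{i=1}^n\zeta_i\,\bigg|\,\Y{0},\ldots,\Y{n}\bigg]\bigg|^2\Bigg].
\end{align*}
We bound it by revealing $X$ on a coarser grid. Passing to such a more informative experiment is a device used by \citet{GJ} and \citet{BJR}.

\begin{proposition}\label{Lower}
If $\iota(h_n)\to0$ along $\mathcal N$, then $\sup_{\alpha\in\Theta_1}\mathcal I_n(\alpha)/n\to0$ along $\mathcal N$.
\end{proposition}

\begin{proof}
All limits are taken along $\mathcal N$. Fix an integer $q\ge2$, and add the variables $\X{jq}$, $0\le j\le n/q$, to the conditioning. This can only increase $\mathcal I_n$. By the Markov property and the independence of the noise, the conditional expectation of the $j$th group of scores becomes
\begin{align*}
\bar\zeta_j=\E\Bigg[\sum_{i=1}^q\zeta_{jq+i}\,\Bigg|\,\X{jq},\ \X{jq+q},\ \Y{jq+1},\ldots,\Y{jq+q-1}\Bigg].
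\end{align*}
This variable is $\mathcal H_{jq+q}$-measurable and centred given $\mathcal H_{jq}$, so the $\bar\zeta_j$ are orthogonal. Fewer than $q$ scores are left over, and each is bounded in $L^2$. Hence
\begin{align*}
\mathcal I_n(\alpha)\le2\sum_{0\le j<\lfloor n/q\rfloor}\E|\bar\zeta_j|^2+Cq .
\end{align*}
It suffices to show that
\begin{align}\label{blockinfo}
\limsup_n\ \sup_{\alpha,j}\E|\bar\zeta_j|^2\le C\quad\text{with $C$ independent of $q$},
\end{align}
for then $\limsup_n\sup_\alpha\mathcal I_n(\alpha)/n\le2C/q$, and $q$ is arbitrary.

Condition on $\X{jq}=x$. Put $v_i=(\X{jq+i}-x)/(a(x)\sqrt h)$ for $0\le i\le q$, $v=(v_1,\ldots,v_q)$, and
\begin{align*}
R(v)=\sum_{i=1}^q(v_i-v_{i-1})^2-\frac{v_q^2}q-(q-1).
\end{align*}
By Lemma \ref{Density} and [A1],
\begin{align*}
\sum_{i=1}^q\zeta_{jq+i}=\frac{\partial_\alpha a(x)}{a(x)}\left\{R(v)+\frac{v_q^2}q-1\right\}
\end{align*}
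up to an error whose conditional $L^2$-norm is at most $C_q\sqrt h(1+|x|)^C$. By the BDG inequality, $v_q^2/q-1$ has conditional $L^2$-norm at most $C+C_q\sqrt h(1+|x|)^C$, with $C$ independent of $q$. Similarly $R(v)$ has conditional $L^4$-norm at most $C_q(1+|x|)^C$.

Let $\bar R$ be the conditional expectation of $R(v)$ given the variables defining $\bar\zeta_j$. We claim that $\E[|\bar R|\mid\X{jq}=x]\to0$, uniformly in $\alpha$ and for bounded $x$. Interpolation with the $L^4$-bound then gives the same convergence in $L^2$. Large values of $x$ are controlled by the moment bounds of Remark \ref{RemErg}, and \eqref{blockinfo} follows.

To prove the claim, take any sequence $\alpha_n$ and any bounded sequence $x_n$. Let $\omega_n$ be the conditional density of $v$. Let $F_n$ be the law of $e/\sqrt{t_n}$, where $t_n=A(x_n,\alpha_n)h_n$. Lemma \ref{Flat}(b) gives $\iota(t_n)\to0$. The conditioning variables amount to $v_q$ and $v_i+e_{jq+i}/\sqrt{t_n}$, $1\le i<q$. Hence, with $\omega(v)=\prod_{i=1}^q\varphi(v_i-v_{i-1})$,
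\begin{align*}
\E\left[|\bar R|\,\middle|\,\X{jq}=x_n\right]
&=\left\|(R\omega_n)*\left(F_n^{\otimes(q-1)}\otimes\delta_0\right)\right\|_{L^1}\\
&\le\|R(\omega_n-\omega)\|_{L^1}+\int\left\|(R\omega)(\cdot,v_q)*F_n^{\otimes(q-1)}\right\|_{L^1}\dd v_q .
\end{align*}
Lemma \ref{Density} and Scheff\'e's lemma give $\|\omega_n-\omega\|_{L^1}\to0$. As $\int R^2(\omega_n+\omega)$ is bounded, the first term tends to zero by the Cauchy--Schwarz inequality. Under $\omega$, the variable $R+q-1$ has the $\chi^2_{q-1}$ law conditionally on $v_q$. So $(R\omega)(\cdot,v_q)$ has integral zero for each $v_q$. The second term therefore tends to zero by Lemma \ref{Flat}(a) and dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
(1) The first assertion is part of Proposition \ref{Upper}. If $\uD(F)<1$, Lemma \ref{Norms} gives $c>0$ with $\eta(t)\ge\iota(t)^3/12\ge c$ for all small $t$. Apply Proposition \ref{Upper} with a constant $\kappa_n=\kappa\ge K/c$.

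(2) Let $E$ be an event determined by the data. Along any segment in $\Theta_1$, Fubini's theorem shows that $P_\alpha[E]$ is absolutely continuous, with derivative given by $\E_\alpha[\mathbf 1_E\sum_{i=1}^n\zeta_i]$. This vector has norm at most $\mathcal I_n(\alpha)^{1/2}$. Hence
\begin{align}\label{TV}
|P_\alpha[E]-P_{\alpha'}[E]|\le|\alpha-\alpha'|\sup_{\Theta_1}\mathcal I_n^{1/2}.
\end{align}
Write $\Pi_n(\alpha)=P_\alpha[\sqrt n|\alpha_n^*-\alpha|\le L]$. Fix a unit vector $u$ and an integer $m$, and put $\alpha_l=\alpha+3Llu/\sqrt n$. The events $\{\sqrt n|\alpha_n^*-\alpha_l|\le L\}$, $l=1,\ldots,m$, are disjoint. By \eqref{TV} and Proposition \ref{Lower},
\begin{align*}
\sum_{l=1}^m\Pi_n(\alpha_l)\le1+o(1)
\end{align*}
along $\mathcal N$, uniformly over those $\alpha\in\Theta_1$ for which $\alpha_m\in\Theta_1$. The remaining $\alpha\in\Theta_1$ form a set of vanishing measure. Integration gives $m\limsup_{\mathcal N}\int_{\Theta_1}\Pi_n\le\mathrm{Leb}(\Theta_1)$, and $m$ is arbitrary. If tightness holds at $\alpha$, then $\inf_{n\in\mathcal N}\Pi_n(\alpha)\ge1/2$ for some integer $L$. For each $L$, the convergence just proved shows that such $\alpha$ form a null set.

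(3) Choose $\varrho\in(0,1)$ with $h_{n+1}\ge\varrho h_n$ for all $n$. For small $t$, let $n(t)$ be the first $n$ with $h_n\le t$. Then $\varrho t\le h_{n(t)}\le t$, and $n(t)\to\infty$ as $t\downarrow0$.

If $\uD(F)<1$, part (1) applies. If $\uD(F)=1$, there are $t_m\downarrow0$ with $\iota(t_m)\to0$. Lemma \ref{Flat}(b) gives $\iota(h_{n(t_m)})\to0$, and part (2) excludes $\sqrt n$-consistency.

If $\lD(F)=1$, part (2) applies to every subsequence. If $\lD(F)<1$, there are $t_m\downarrow0$ with $\inf_m\iota(t_m)>0$. By Lemma \ref{Flat}(b), $\iota$ is then bounded away from zero on $\bigcup_m[\varrho t_m,t_m]$. By Lemma \ref{Norms}, $\eta\ge c$ on this set for some $c>0$. Fix an integer $\kappa\ge K/c$ and apply Proposition \ref{Upper} along the indices $n(t_m/\kappa^4)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (a) and (b) it suffices, by parts (1) and (2) of Theorem \ref{mainthm}, to show that $\uD(F)<1$ and $\lD(F)=1$ respectively. By Lemma \ref{Norms} we may work with $\vartheta(t)=\sqrt t\|f_t'\|_{L^1}$ in place of $\iota(t)$. Discrete and absolutely continuous laws and their mixtures are treated by \citet{WV}; we include the short arguments that we need.

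If $F$ has an atom at $y$, then $\vartheta(t)\ge\sqrt tf_t(y)\ge F(\{y\})\varphi(0)$. If $F$ has a density $f$, then $\vartheta(t)\le\|f-u\|_{L^1}+\sqrt t\|u'\|_{L^1}$ for every $u\in C_c^\infty$, so $\vartheta(t)\to0$.

Let $F$ be self-similar. Convexity of Fisher information and scaling give
\begin{align}\label{subharmonic}
\iota(t)\le\sum_u\varpi_u\,\iota(t/\lambda_u^2).
\end{align}
Let $\lambda_-$ and $\lambda_+$ be the smallest and the largest $|\lambda_u|$. Suppose that $\iota(t_m)\to0$ with $t_m\downarrow0$. By Lemma \ref{Flat}(b), the supremum $\epsilon_m$ of $\iota$ on $[t_m,t_m/\lambda_-^2]$ tends to zero. By \eqref{subharmonic} and induction on $l$, we have $\iota\le\epsilon_m$ on $[\lambda_+^{2l}t_m,t_m/\lambda_-^2]$ for all $l$. Hence $\iota(t)\to0$ as $t\downarrow0$. We have shown that either $\uD(F)<1$ or $\lD(F)=1$. By \eqref{sandwich}, the first case occurs exactly when $\dim F<1$.

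For the singular example in (b), let $F$ be the law of $\pm\sum_{m\ge1}B_m2^{-m}$. The sign is fair, the digits $B_m\in\{0,1\}$ satisfy $P[B_m=1]=1/2+1/(4\sqrt m)$, and all are independent. This law satisfies [A4], and it is singular by the theorem of \citet{Kakutani}, since $\sum_m1/m=\infty$. The tails $U_m=\sum_{l\ge1}B_{m+l}2^{-l}$ can be coupled with a uniform variable $U$ on $[0,1]$ so that $\E|U_m-U|\to0$. The law $F$ is a mixture of translates and reflections of the law of $2^{-m}U_m$. Therefore
\begin{align*}
\vartheta(4^{-m}t)\le2\sqrt t+\sqrt t\,\|\varphi_t''\|_{L^1}\E|U_m-U| .
\end{align*}
Letting $t$ range over $[\epsilon/4,\epsilon]$ and $m\to\infty$ gives $\limsup_{t\downarrow0}\vartheta(t)\le2\sqrt\epsilon$ for every $\epsilon>0$.

Finally we prove (c). The heat equation gives $\|f_t-f_{t'}\|_{L^1}\le\int_t^{t'}\eta(u)\,\dd u/(2u)$ for $t<t'$. If $\int_0^1\eta(u)\,\dd u/u$ were finite, $f_t$ would converge in $L^1$ and $F$ would have a density. So there are $t_m\downarrow0$ with $\eta(t_m)\ge2/\log^2t_m$. Put $\kappa=\lceil K\log^2t_m\rceil$, and let $n$ be the first integer with $\kappa^4n^{-\delta}\le t_m$. Then $\log n$ has the same order as $|\log t_m|$, and $|\log(\kappa^4h_n/t_m)|\le C/n$. Moreover
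\begin{align*}
|\eta(t)-\eta(t')|\le\|t\varphi_t''-t'\varphi_{t'}''\|_{L^1}\le C|\log(t/t')| .
\end{align*}
Hence $\eta(\kappa^4h_n)\ge1/\log^2t_m\ge K/\kappa$ for large $m$. Proposition \ref{Upper} applies along these $n$, with $\kappa^7\le C(\log n)^{14}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bibby and S{\o}rensen(1995)]{BS}
Bibby, B. M. and S{\o}rensen, M. (1995). Martingale estimation functions for discretely observed diffusion processes. \emph{Bernoulli}, 1:17--39.

\bibitem[Bibinger et al.(2026)]{BGJ}
Bibinger, M., Gr\"uber, A., and Jirak, M. (2026). Asset-specific limit order microstructure noise: parameter estimation and empirical evidence. arXiv:2608.05838.

\bibitem[Bibinger et al.(2016)]{BJR}
Bibinger, M., Jirak, M., and Rei{\ss}, M. (2016). Volatility estimation under one-sided errors with applications to limit order books. \emph{Ann. Appl. Probab.}, 26:2754--2790.

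\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL}
Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

\bibitem[Clinet and Potiron(2017)]{CP}
Clinet, S. and Potiron, Y. (2017). Estimation for high-frequency data under parametric market microstructure noise. arXiv:1712.01479.

\bibitem[Dacunha-Castelle and Florens-Zmirou(1986)]{DF}
Dacunha-Castelle, D. and Florens-Zmirou, D. (1986). Estimation of the coefficients of a diffusion from discrete observations. \emph{Stochastics}, 19:263--284.

\bibitem[Feng and Hu(2009)]{FH}
Feng, D.-J. and Hu, H. (2009). Dimension theory of iterated function systems. \emph{Comm. Pure Appl. Math.}, 62:1435--1500.

\bibitem[Garsia(1963)]{Garsia}
Garsia, A. M. (1963). Entropy and singularity of infinite convolutions. \emph{Pacific J. Math.}, 13:1159--1169.

\bibitem[Gloter and Jacod(2001)]{GJ}
Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.}, 5:225--242.

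\bibitem[Gobet(2002)]{Gobet}
Gobet, E. (2002). LAN property for ergodic diffusions with discrete observations. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 38:711--737.

\bibitem[Gupta et al.(2022)]{GLPV}
Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. \emph{Adv. Neural Inf. Process. Syst.}, 35.

\bibitem[Herbster and Warmuth(1998)]{HW}
Herbster, M. and Warmuth, M. K. (1998). Tracking the best expert. \emph{Machine Learning}, 32:151--178.

\bibitem[Hochman(2014)]{Hochman}
Hochman, M. (2014). On self-similar sets with overlaps and inverse theorems for entropy. \emph{Ann. of Math.}, 180:773--822.

\bibitem[Kakutani(1948)]{Kakutani}
Kakutani, S. (1948). On equivalence of infinite product measures. \emph{Ann. of Math.}, 49:214--224.

\bibitem[Kamatani and Uchida(2015)]{KU}
Kamatani, K. and Uchida, M. (2015). Hybrid multi-step estimators for stochastic differential equations based on sampled data. \emph{Stat. Inference Stoch. Process.}, 18:177--204.

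\bibitem[Kessler(1997)]{Kessler}
Kessler, M. (1997). Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.}, 24:211--229.

\bibitem[Nakakita and Uchida(2018a)]{NUa}
Nakakita, S. H. and Uchida, M. (2018a). Inference for ergodic diffusions plus noise. arXiv:1805.11414.

\bibitem[Nakakita and Uchida(2018b)]{NUb}
Nakakita, S. H. and Uchida, M. (2018b). Quasi-likelihood analysis of an ergodic diffusion plus noise. arXiv:1806.09401.

\bibitem[Ogihara(2018)]{Ogihara}
Ogihara, T. (2018). Parametric inference for nonsynchronously observed diffusion processes in the presence of market microstructure noise. \emph{Bernoulli}, 24:3318--3383.

\bibitem[Pardoux and Veretennikov(2001)]{PV}
Pardoux, E. and Veretennikov, A. Yu. (2001). On the Poisson equation and diffusion approximation. I. \emph{Ann. Probab.}, 29:1061--1085.

\bibitem[Varj\'u(2019)]{Varju}
Varj\'u, P. P. (2019). On the dimension of Bernoulli convolutions for all transcendental parameters. \emph{Ann. of Math.}, 189:1001--1011.

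\bibitem[Wu and Verd\'u(2011)]{WV}
Wu, Y. and Verd\'u, S. (2011). MMSE dimension. \emph{IEEE Trans. Inform. Theory}, 57:4857--4879.

\bibitem[Yoshida(1992)]{Yoshida}
Yoshida, N. (1992). Estimation for diffusion processes from discrete observation. \emph{J. Multivariate Anal.}, 41:220--242.

\bibitem[Zhang et al.(2005)]{ZMA}
Zhang, L., Mykland, P. A., and A\"it-Sahalia, Y. (2005). A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.}, 100:1394--1411.

\end{thebibliography}

\end{document}
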